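# Persistence of Error Bounds under Cone-Convex Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and He proved that, for a dually compact ordering cone $K$, a $K$-convex inequality keeps a local error bound under all convexity-preserving perturbations smaller than the distance $D$ from the origin to the boundary of its subdifferential. We determine how far $D$ can be increased when $K$ has nonempty relative interior and is not a subspace, and the function is finite near the reference point. In arbitrary Banach spaces, the exact threshold is obtained from a formula for $D$ by replacing the tangent cone to the epigraph with its relative boundary. If $K$ is also dually compact, the threshold equals $D$ for all such functions precisely when the dimension of the domain space exceeds the codimension of $K$. Otherwise it can be positive while $D=0$. We also treat, at the origin, $m$ homogeneous linear equations on the $n\times n$ semidefinite cone, with $\ell=n(n+1)/2-m\ge2$. There $D$ is the exact threshold for all data if and only if $\ell$ is not a triangular number.

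**Key words:** *error bound, conic inequality, convex perturbation, radius theorem, semidefinite cone*

**Mathematics Subject Classification:** *49J52, 49J53, 90C22, 90C31*

## 1 Introduction

An error bound estimates the distance to the solution set of a system by its residual. Such estimates go back to Hoffman [9]. Their behavior under changes of the data has been studied for linear systems by Luo and Tseng [13], for convex functions by Kruger, López and Théra [12] and Wei, Théra and Yao [18], and for conic inequalities by Zheng and Ng [19] and Hu and He [10].

In what follows, $X\ne\{0\}$ and $Y$ are real Banach spaces, $K\ne Y$ is a closed convex cone in $Y$ with dual cone $K^+$, and $Y^\bullet=Y\cup\{\infty_Y\}$. We place the reference point and its value at the origin. Let $\mathcal F$ be the class of functions $F:X\to Y^\bullet$ with $F(0)=0$ whose epigraph
$$\operatorname{epi}F:=\{(x,y)\mid x\in\operatorname{dom}F,\ y\in F(x)+K\}$$
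is closed and convex. This is the class $\mathcal F_3$ of $K$-convex functions in [10].

The conic inequality $F(x)\le_K0$ has solution set $S(F):=\{x\mid F(x)\in-K\}$. It has a *local error bound* if, for some $\tau,\delta>0$,
$$\tau\,d(x,S(F))\le d(F(x),-K)\qquad\forall x\in\operatorname{dom}F,\ \|x\|<\delta .$$
The supremum of such $\tau$ is denoted by $\operatorname{Er}(F)$, with $\operatorname{Er}(F)=0$ if there is none. A perturbation $H:X\to Y$ with $H(0)=0$ has size $\|H\|_0:=\limsup_{x\to0}\|H(x)\|/\|x\|$. For $F\in\mathcal F$, put
$$\begin{aligned}
\mathcal R(F)&:=\inf\big\{\varepsilon>0\ \big|\ \inf\{\operatorname{Er}(F+H)\mid F+H\in\mathcal F,\ \|H\|_0\le\varepsilon\}=0\big\},\\
\rho(F)&:=\inf\{\|H\|_0\mid F+H\in\mathcal F,\ \operatorname{Er}(F+H)=0\}.
\end{aligned}$$
The first number is the radius $\mathcal R_3$ of [10], at which a common modulus is lost. The second is the radius at which the error bound itself is lost. Clearly $\mathcal R(F)\le\rho(F)$.

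For $F\in\mathcal F$, the subdifferential used in [10, 19] is
$$\partial_KF(0)=\{x^*\mid\exists\,y^*\in K^+,\ \|y^*\|=1,\ \langle x^*,x\rangle\le\langle y^*,F(x)\rangle\ \ \forall x\in\operatorname{dom}F\}.$$
Let $D(F)$ be the distance from $0$ to the boundary of its closure. The cone $K$ is *dually compact* if some compact set $C\subset Y$ satisfies $\|y^*\|\le\max_{c\in C}\langle y^*,c\rangle$ for all $y^*\in K^+$. For $K$-convex functions, [10, Theorem 3.6(i)] reads as follows.

**Theorem 1.1** (Hu and He). *If $K$ is dually compact and $F\in\mathcal F$, then $\mathcal R(F)\ge D(F)$. In particular, $\rho(F)\ge D(F)$.*

For scalar convex functions one has $\mathcal R=D$ [12]. For cones with nonempty interior, $D>0$ is necessary for a stable error bound under mild assumptions [19]. The new cases in [10] are cones with empty interior, such as $\mathbb R^p_+\times\{0\}$. For this cone, a perturbation within $\mathcal F$ may bend the inequalities but must keep the equations affine. The radius theorems for metric subregularity in [4, 8] concern Lipschitz, semismooth, smooth and related perturbations. They do not impose this restriction, and so do not determine $\rho$.

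In this paper we compute $\rho(F)$ when $K$ has nonempty relative interior and is not a subspace, and $0\in\operatorname{int}\operatorname{dom}F$ (Theorem 3.7). If $F$ is also directionally differentiable at $0$, the result is
$$\begin{aligned}
D(F)&=\max\Big\{d(0,\partial_KF(0)),\ \inf_{\|h\|=1}d(F'(0;h),-K)\Big\},\\
\rho(F)&=\max\Big\{d(0,\partial_KF(0)),\ \inf_{\|h\|=1}d(F'(0;h),-\operatorname{rbd}K)\Big\},
\end{aligned}\tag{1.1}$$
where $\operatorname{rbd}$ denotes the relative boundary. The upper bound on $\rho$ comes from an explicit convex perturbation that destroys the error bound.

Theorem 3.8 compares the two numbers. For example, consider $p\ge1$ finite convex inequalities and $m$ affine equations in $\mathbb R^n$. Then $D$ is the exact threshold for all data if and only if $m<n$. For $m\ge n$ there are systems with $D=\mathcal R=0<\rho$.

The formula can fail when $0$ is a boundary point of $\operatorname{dom}F$. We settle one basic case of this kind, namely $m$ homogeneous equations on the $n\times n$ semidefinite cone with $n(n+1)/2-m\ge2$ (Theorem 3.10).

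## 2 Preliminaries

We write $B_Z$ for the closed unit ball of a Banach space $Z$, $B(z,r)$ for an open ball, and $x^*\otimes y$ for the operator $x\mapsto\langle x^*,x\rangle y$. A functional $h^*$ *norms* a unit vector $h$ if $\|h^*\|=\langle h^*,h\rangle=1$. We set $\inf\emptyset=+\infty$.

For a closed convex cone $T$, let $T^\circ$ be its negative polar, $\operatorname{ri}T$ its interior in $\operatorname{cl}(T-T)$, and $\operatorname{rbd}T:=T\setminus\operatorname{ri}T$. Put $Y_0:=\operatorname{cl}(K-K)$ and let $Q:Y\to Y/Y_0$ be the quotient map.

If $K$ is dually compact, separation gives $B_Y\subset\overline{\operatorname{co}}\,C-K$, so $K$ is compactly epi-Lipschitzian. A closed convex set with this property has nonempty relative interior and finite codimension [2]. Hence $\operatorname{ri}K\ne\emptyset$ and $\dim Y/Y_0<\infty$ for every dually compact cone.

We use three known results. In the third, $\mathbb S^k$ is the space of real symmetric $k\times k$ matrices, $\mathbb S^k_+$ is the semidefinite cone, and $\Delta(k):=k(k+1)/2$.

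**Lemma 2.1** ([16, 17]). *Let $\Phi:Z_1\rightrightarrows Z_2$ be a multifunction between Banach spaces with closed convex graph, $0\in\Phi(0)$ and $0\in\operatorname{int}\Phi(Z_1)$. Then $0\in\operatorname{int}\Phi(B_{Z_1})$, and there is $\tau>0$ such that $\tau d(z,\Phi^{-1}(0))\le d(0,\Phi(z))$ for all $z$ near $0$.*

**Lemma 2.2** ([3], for an indicator function). *Let $T$ be a closed convex cone in a Banach space and $\eta>0$. Suppose that $w\in T$, $\nu\in T^\circ$ and $\langle\nu,w\rangle\ge-\eta^2$. Then there are $w'\in T$ and $\nu'\in T^\circ$ with $\langle\nu',w'\rangle=0$, $\|w'-w\|\le\eta$ and $\|\nu'-\nu\|\le\eta$.*

**Lemma 2.3** ([1]). *Let $r\ge1$, and let $\mathcal A\subset\mathbb S^k$ be an affine subspace such that $\mathcal A\cap\mathbb S^k_+$ is nonempty and bounded. Suppose that either $\operatorname{codim}\mathcal A<\Delta(r+1)$, or $\operatorname{codim}\mathcal A=\Delta(r+1)$ and $k\ge r+2$. Then $\mathcal A\cap\mathbb S^k_+$ contains a matrix of rank at most $r$.*

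For $F\in\mathcal F$, the tangent and normal cones to the epigraph at the origin are $T_F:=\operatorname{cl}(\mathbb R_+\operatorname{epi}F)$ and $N_F:=T_F^\circ$. Thus $(x^*,-y^*)\in N_F$ means that $y^*\in K^+$ and $x^*\le y^*\circ F$ on $\operatorname{dom}F$. Define
$$\begin{aligned}
\alpha(F)&:=\inf\{\|x^*\|\mid(x^*,-y^*)\in N_F,\ \|y^*\|=1\}=d(0,\partial_KF(0)),\\
\sigma(F)&:=\inf\{\|y\|\mid(h,y)\in T_F,\ \|h\|=1\},\\
\beta(F)&:=\inf\{\|y\|\mid(h,y)\in\operatorname{rbd}T_F,\ \|h\|=1\}.
\end{aligned}$$
Since $d(F(x),-K)=\inf\{\|y\|\mid(x,y)\in\operatorname{epi}F\}$, we have
$$\sigma(F)=\liminf_{x\to0}\frac{d(F(x),-K)}{\|x\|}\le\operatorname{Er}(F),\quad\text{with equality if }S(F)=\{0\}.\tag{2.1}$$

Let $E:X\to Y$ be bounded and linear. The isomorphism $(x,y)\mapsto(x,y+Ex)$ carries $T_F$ onto $T_{F+E}$, and
$$N_{F+E}=\{(x^*+E^*y^*,-y^*)\mid(x^*,-y^*)\in N_F\}.$$

**Lemma 2.4.** *Let $F\in\mathcal F$.*

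(i) *Each of $\alpha(F),\sigma(F),\beta(F)$, if finite, can be made zero by adding to $F$ an operator of rank at most one whose norm is arbitrarily close to that number.*

(ii) *$D(F)=\alpha(F)$ if $\alpha(F)>0$, and $D(F)=\sigma(F)$ if $\alpha(F)=0$.*

*Proof.* (i) This is the usual rank-one construction (cf. [5, 15]). For $\sigma$ and $\beta$, take a nearly optimal $(h,y)$ and add $-h^*\otimes y$, where $h^*$ norms $h$. For $\alpha$, take a nearly optimal $(x^*,-y^*)$ and add $-x^*\otimes v$, where $\langle y^*,v\rangle=1$ and $\|v\|$ is close to $1$.

(ii) The first case is immediate. Suppose that $\alpha(F)=0$, and put
$$P:=\{x^*\mid(x^*,-y^*)\in N_F\text{ for some }y^*\in B_{Y^*}\}.$$
This set contains $\partial_KF(0)$ and is closed, by weak* compactness of $B_{Y^*}$. Choose $(x_n^*,-y_n^*)\in N_F$ with $\|y_n^*\|=1$ and $x_n^*\to0$. Given $(x^*,-y^*)\in N_F$ with $\|y^*\|\le1$, there are $t_n\in[0,2]$ with $\|y^*+t_ny_n^*\|=1$. Then $x^*+t_nx_n^*\in\partial_KF(0)$. Hence $P=\operatorname{cl}\partial_KF(0)$, and $D(F)=\sup\{r\ge0\mid rB_{X^*}\subset P\}$.

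By the convex sum rule, $x^*\in P$ if and only if $\|y\|-\langle x^*,h\rangle\ge0$ for all $(h,y)\in T_F$. So $rB_{X^*}\subset P$ if and only if $r\le\sigma(F)$. □

## 3 Main Results

Through Theorem 3.8 we assume that
$$\operatorname{ri}K\ne\emptyset\quad\text{and}\quad K\text{ is not a linear subspace}.\tag{A}$$
Fix a unit vector $e\in\operatorname{ri}K$. Since $0\notin\operatorname{ri}K$, separation gives $e^*\in K^+$ with $\langle e^*,e\rangle=1$. Let
$$\mathcal F_0:=\{F\in\mathcal F\mid0\in\operatorname{int}\operatorname{dom}F\}.$$
Perturbations do not change the domain, so $F\in\mathcal F_0$ and $F+H\in\mathcal F$ imply $F+H\in\mathcal F_0$.

We first describe $T_F$ by a linear equation and one scalar inequality, using the scalarization of [6].

**Lemma 3.1.** *Let $F\in\mathcal F_0$.*

(i) *There is a bounded linear operator $A_F:X\to Y/Y_0$ with $QF=A_F$ on $\operatorname{dom}F$. The epigraph lies in $W_F:=\{(x,y)\mid Qy=A_Fx\}$, and $(0,e)$ is an interior point of it relative to $W_F$.*

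(ii) *The function $p_F(w):=\inf\{t\mid w+t(0,e)\in T_F\}$ is finite, continuous and sublinear on $W_F$. Moreover, $T_F=\{p_F\le0\}$ and $\operatorname{rbd}T_F=\{p_F=0\}$.*

(iii) *If $p_F(w)<0$, then $tw\in\operatorname{epi}F$ for all small $t\ge0$.*

(iv) *If $p_F(w)=0$, then some $(x^*,-y^*)\in N_F$ with $\langle y^*,e\rangle=1$ vanishes at $w$.*

*Proof.* Apply Lemma 2.1 to $y\mapsto\{x\mid(x,y)\in\operatorname{epi}F\}$ and use convexity. We obtain $r>0$ such that each $x\in rB_X$ has a point $(x,y_x)\in\operatorname{epi}F$ with $\|y_x\|\le\|x\|/r$.

(i) Since $K\subset\ker Q$, the map $QF$ is affine on $\operatorname{dom}F$. It vanishes at $0$ and is bounded on $rB_X$, so it extends to a bounded linear operator. If $(x,y)\in W_F$ is small, then $y-y_x$ is a small element of $Y_0$. Hence
$$(x,y+e)=(x,y_x)+(0,e+y-y_x)\in\operatorname{epi}F.$$

(ii) Let $(x,y)$ belong to the convex cone $\mathbb R_+\operatorname{epi}F$. This cone also contains some $(-x,y')$ with $\|y'\|\le\|x\|/r$. Adding the two points gives $y+y'\in K$. Therefore $\langle e^*,y\rangle\ge-\|e^*\|\|x\|/r$ on $T_F$, which shows that $p_F>-\infty$.

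By (i), $p_F$ is finite and bounded above near $0$. It is sublinear, hence continuous. The remaining statements follow from closedness of $T_F$ and the identity $p_F(w+t(0,e))=p_F(w)-t$.

(iii) The convex set $\mathbb R_+\operatorname{epi}F$ has nonempty interior in $W_F$, so it contains the interior of its closure. Since $\operatorname{epi}F$ is convex and contains the origin, the claim follows.

(iv) Take a linear functional $\lambda\le p_F$ on $W_F$ with $\lambda(w)=0$. Since $p_F(0,\pm e)=\mp1$, we have $\lambda(0,e)=-1$. Extend $\lambda$ continuously to $X\times Y$. □

Write $T_F(h):=\{y\mid(h,y)\in T_F\}$. By (iii), if $y\in T_F(h)$ and $s>0$, then
$$y+se\in t^{-1}F(th)+K\quad\text{for all small }t>0.\tag{3.1}$$
In particular, if $F$ is directionally differentiable at $0$, then $T_F(h)=F'(0;h)+K$, and
$$\sigma(F)=\inf_{\|h\|=1}d(F'(0;h),-K),\qquad\beta(F)=\inf_{\|h\|=1}d(F'(0;h),-\operatorname{rbd}K).\tag{3.2}$$

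**Lemma 3.2.** *If $F$ and $G=F+H$ belong to $\mathcal F_0$, then*
$$|\alpha(F)-\alpha(G)|\le\|H\|_0\quad\text{and}\quad|\beta(F)-\beta(G)|\le\|H\|_0.$$

*Proof.* Both constants are finite on $\mathcal F_0$ by Lemma 3.1. Let $\varepsilon:=\|H\|_0<\infty$. By symmetry, it suffices to bound $\alpha(G)$ and $\beta(G)$ from above.

Let $(x^*,-y^*)\in N_F$ with $\|y^*\|=1$. The function $g:=y^*\circ G-x^*$, extended by $+\infty$, is convex and vanishes at $0$. For $0<t<1$,
$$g(x)\ge g(tx)/t\ge-\|H(tx)\|/t.$$
So $g+\varepsilon\|\cdot\|\ge0$, and the sum rule gives $u^*\in\partial g(0)$ with $\|u^*\|\le\varepsilon$. Then $(x^*+u^*,-y^*)\in N_G$. Hence $\alpha(G)\le\alpha(F)+\varepsilon$.

Now fix a unit vector $h$. By (3.1), every point of either of the sets $T_F(h)$, $T_G(h)$ has distance at most $\varepsilon$ from the other set. Let $p_F(h,y)=0$ and $\eta>0$. The convex set
$$U:=\{u\in B(y,\varepsilon+2\eta)\mid Qu=A_Gh\}$$
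meets $T_G(h)$. Suppose that $p_G(h,\cdot)$ has no zero in $U$. By connectedness, $U\subset T_G(h)$.

Lemma 3.1(iv) gives $y^*$ with $\langle y^*,e\rangle=1$ and $\langle y^*,c-y\rangle\ge0$ for all $c\in T_F(h)$. Given $u\in U$, choose $c\in T_F(h)$ with $\|u-c\|<\varepsilon+\eta$. Since $c-y$ and $e$ lie in $Y_0$,
$$u':=u-(c-y)-\eta e\in U\quad\text{and}\quad\langle y^*,u'\rangle\le\langle y^*,u\rangle-\eta.$$
Iterating this step contradicts the boundedness of $U$. So $p_G(h,\cdot)$ has a zero in $U$, and $\beta(G)\le\|y\|+\varepsilon+2\eta$. Let $\eta\downarrow0$ and take the infimum over $(h,y)$. □

Call $h$ a *Slater direction* of $F$ if $(h,0)\in\operatorname{ri}T_F$, that is, $A_Fh=0$ and $p_F(h,0)<0$. The next lemma is a form of the classical dual description of Robinson's constraint qualification.

**Lemma 3.3.** *Let $F\in\mathcal F_0$. Then $\alpha(F)>0$ if and only if $A_F$ is onto and $F$ has a Slater direction. In this case $\operatorname{Er}(F)>0$ and $\sigma(F)=0$.*

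*Proof.* If $A_F$ is onto, then the projection $\pi:W_F\to Y$ is onto, hence open.

Suppose that $\alpha(F)>0$. For $z^*\in(Y/Y_0)^*$ we have $(A_F^*z^*,-Q^*z^*)\in N_F$. Thus $\|A_F^*z^*\|\ge\alpha(F)\|z^*\|$, and $A_F$ is onto.

If there were no Slater direction, then $p_F\ge0$ on $\ker\pi$. The Hahn–Banach theorem would give a linear $\lambda\le p_F$ vanishing on $\ker\pi$. Then $\lambda=-y^*\circ\pi$ for some $y^*\in Y^*$ with $\langle y^*,e\rangle=1$. So $(0,-y^*)\in N_F$, contrary to $\alpha(F)>0$.

Conversely, let $A_F$ be onto and let $h$ be a Slater direction. By Lemma 3.1(iii), $t(h,-se)\in\operatorname{epi}F$ for some $s,t>0$. The open segment from this point to $(0,e)$ contains a point $(t'h,0)$, which is interior to $\operatorname{epi}F$ in $W_F$.

Since $\pi$ is open, there are $r,R>0$ such that every $y\in rB_Y$ has a point $(x,y)\in\operatorname{epi}F$ with $\|x\|\le R$. Testing elements of $N_F$ on these points gives $\alpha(F)\ge r/R$. Lemma 2.1, applied to $x\mapsto F(x)+K$, gives $\operatorname{Er}(F)>0$. Finally, $\sigma(F)=0$ because $h\neq0$ and $(h,0)\in T_F$. □

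The following lemma provides error bounds without any surjectivity assumption.

**Lemma 3.4.** *Let $F\in\mathcal F_0$ satisfy $\beta:=\beta(F)>0$ and $\sigma(F)=0$. Then $F$ has a unit Slater direction $h$ with the following properties.*

(i) *For each $(x,y)\in W_F$ there is $t\in\mathbb R$ with $p_F(x-th,y)=0$ and $\beta\|x-th\|\le\|y\|$.*

(ii) *$A_F$ has closed range and $\ker A_F=\mathbb Rh$.*

(iii) *$S(F)\subset\mathbb R_+h$ and $\operatorname{Er}(F)\ge\beta$.*

*Proof.* Write $p=p_F$. By homogeneity,
$$p(x,y)=0\ \Longrightarrow\ \beta\|x\|\le\|y\|.\tag{3.3}$$
Choose $w_n=(h_n,y_n)\in T_F$ with $\|h_n\|=1$, $\|y_n\|<\beta$ and $y_n\to0$. Then $p(w_n)<0$ by (3.3), and $p(-w_m)>0$ by sublinearity. So $p(\theta w_n-(1-\theta)w_m)=0$ for some $\theta\in(0,1)$. By (3.3),
$$\|\theta h_n-(1-\theta)h_m\|\le\eta:=\max\{\|y_n\|,\|y_m\|\}/\beta.$$
As $h_n$ and $h_m$ are unit vectors, $|2\theta-1|\le\eta$. The identity
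$$h_n-h_m=2(\theta h_n-(1-\theta)h_m)+(1-2\theta)(h_n+h_m)$$
now gives $\|h_n-h_m\|\le4\eta$. Hence $h_n$ converges to a unit vector $h$ with $(h,0)\in T_F$. By (3.3) and sublinearity, $p(h,0)<0<p(-h,0)$.

For $(x,y)\in W_F$, the continuous function $t\mapsto p(x-th,y)$ therefore tends to $\pm\infty$ as $t\to\pm\infty$. It has a zero, and (3.3) proves (i). Taking the infimum over all $y$ with $Qy=A_Fx$ gives $\|A_Fx\|\ge\beta\,d(x,\mathbb Rh)$. Together with $A_Fh=0$, this proves (ii).

If $(x,y)\in\operatorname{epi}F$, then $p(x,y)\le0$, so the zero can be chosen nonnegative. Thus
$$\beta\,d(x,\mathbb R_+h)\le d(F(x),-K)\qquad\forall x\in\operatorname{dom}F.$$
In particular, $S(F)\subset\mathbb R_+h$. By Lemma 3.1(iii), $S(F)$ contains an initial segment of this ray. So $d(x,S(F))=d(x,\mathbb R_+h)$ near $0$, which proves (iii). □

**Lemma 3.5.** *Let $F\in\mathcal F_0$.*

(i) *If $\alpha(F)>0$ and $\beta(F)>0$, then $\alpha(F)=\beta(F)$.*

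(ii) *Let $E:X\to Y$ be bounded and linear. Suppose that there is no $t\in[0,1]$ with $\alpha(F+tE)=\beta(F+tE)=0$. Then each of these two functions of $t$ is either positive throughout $[0,1]$ or zero throughout $[0,1]$.*

*Proof.* (i) By Lemma 3.3, $A_F$ is onto and Lemma 3.4 applies. So for every $y\in B_Y$ there is $x$ with $(x,y)\in T_F$ and $\|x\|\le1/\beta(F)$. If $(x^*,-y^*)\in N_F$ and $\|y^*\|=1$, it follows that $\langle y^*,y\rangle\ge-\|x^*\|/\beta(F)$ for all $y\in B_Y$. Hence $\alpha(F)\ge\beta(F)$.

Suppose that the inequality is strict. Choose $(u,y)\in\operatorname{rbd}T_F$ with $\|u\|=1$ and $\|y\|<\alpha(F)$. Put $G:=F-u^*\otimes y$, where $u^*$ norms $u$. Lemma 3.2 gives $\alpha(G)>0$, so $A_G$ is onto and $G$ has a Slater direction.

By Lemma 3.4(ii), $A_F$ is Fredholm of index one. So is its finite-rank perturbation $A_G$, whose kernel is therefore a line. Since $(u,0)\in\operatorname{rbd}T_G$, this line is $\mathbb Ru$. But $p_G(u,0)=0$ and $p_G(-u,0)\ge0$. Thus $G$ has no Slater direction, a contradiction.

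(ii) The curve $t\mapsto(\alpha(F+tE),\beta(F+tE))$ is continuous by Lemma 3.2. By (i), it lies in the union of the three rays generated by $(1,0)$, $(0,1)$ and $(1,1)$. It avoids the origin, so it stays on one of them. □

We now construct the perturbation that destroys the error bound.

**Lemma 3.6.** *Let $F\in\mathcal F_0$ satisfy $\alpha(F)=\beta(F)=0$. Then there are operators $E_n$ of rank at most two with $\|E_n\|\to0$ such that $G_n:=F+E_n+\|\cdot\|^2e$ belongs to $\mathcal F_0$ and $\operatorname{Er}(G_n)=0$.*

*Proof.* For small $\eta>0$, choose $w=(h,y)\in\operatorname{rbd}T_F$ and $\nu=(x^*,-y^*)\in N_F$ with
$$\|h\|=\|y^*\|=1,\qquad\|y\|+\|x^*\|\le\eta^2.$$
Lemma 2.2 gives $w'\in T_F$ and $\nu'\in N_F$, within $\eta$ of $w$ and $\nu$ respectively, such that $\langle\nu',w'\rangle=0$.

If $w'\in\operatorname{ri}T_F$, then $\nu'$ vanishes on $W_F$, and we replace $w'$ by $w$. Thus we may assume that $w'\in\operatorname{rbd}T_F$. Add to $\nu'$ a positive multiple, of norm at most $\eta$, of the functional that Lemma 3.1(iv) provides at $w'$.

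Letting $\eta\downarrow0$ and normalizing, we obtain $(h_n,y_n)\in T_F$ and $(x_n^*,-y_n^*)\in N_F$ with $y_n\to0$, $x_n^*\to0$ and
$$\|h_n\|=\|y_n^*\|=1,\qquad\langle x_n^*,h_n\rangle=\langle y_n^*,y_n\rangle,\qquad\langle y_n^*,e\rangle>0.$$

Let $h_n^*$ norm $h_n$, and choose $v_n\in2B_Y$ with $\langle y_n^*,v_n\rangle=1$. As in [4, Proposition 2.2], put
$$E_n:=-h_n^*\otimes y_n-\big(x_n^*-\langle x_n^*,h_n\rangle h_n^*\big)\otimes v_n.$$
Then $\|E_n\|\le\|y_n\|+4\|x_n^*\|$, $E_nh_n=-y_n$ and $E_n^*y_n^*=-x_n^*$. Hence
$$(h_n,0)\in T_{F+E_n}\quad\text{and}\quad(0,-y_n^*)\in N_{F+E_n}.$$

The map $\|\cdot\|^2e$ is continuous and $K$-convex, so $G_n\in\mathcal F_0$. For nonzero $x\in\operatorname{dom}F$,
$$\langle y_n^*,G_n(x)\rangle\ge\|x\|^2\langle y_n^*,e\rangle>0.$$
Thus $S(G_n)=\{0\}$. By (2.1), $\operatorname{Er}(G_n)=\sigma(G_n)=\sigma(F+E_n)=0$. □

**Theorem 3.7.** *Let $K$ satisfy* (A), *and let $F\in\mathcal F$ with $0\in\operatorname{int}\operatorname{dom}F$. Then the following statements hold.*

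(i) *$D(F)=\max\{\alpha(F),\sigma(F)\}$ and*
$$\rho(F)=\max\{\alpha(F),\beta(F)\}.\tag{3.4}$$

(ii) *For every $r>\rho(F)$ there is an operator $E$ of rank at most three with $\|E\|<r$ such that $F+E+\|\cdot\|^2e$ belongs to $\mathcal F$ and has no local error bound.*

(iii) *If $F+H\in\mathcal F$, $\|H\|_0<\beta(F)$ and $S(F+H)\ne\{0\}$, then $S(F+H)$ lies on a ray and $\operatorname{Er}(F+H)\ge\beta(F)-\|H\|_0$.*

*Proof.* The formula for $D(F)$ follows from Lemmas 2.4(ii) and 3.3. Put $\mu:=\max\{\alpha(F),\beta(F)\}$.

Let $G=F+H\in\mathcal F$ with $\|H\|_0<\mu$. By Lemma 3.2, $\alpha(G)>0$ or $\beta(G)>0$. In the first case, $\operatorname{Er}(G)>0$ by Lemma 3.3. In the second case, $\operatorname{Er}(G)>0$ by (2.1) if $\sigma(G)>0$, and by Lemma 3.4 if $\sigma(G)=0$. Hence $\rho(F)\ge\mu$. A nonzero solution forces $\sigma(G)=0$, so Lemmas 3.2 and 3.4 also give (iii).

Now let $r>\mu$. We claim that some $E_0$ of rank at most one with $\|E_0\|<r$ satisfies
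$$\alpha(F+E_0)=\beta(F+E_0)=0.$$
If $\mu=0$, take $E_0=0$. Otherwise one of $\alpha(F),\beta(F)$ is positive, and Lemma 2.4(i) gives a rank-one operator $E'$ with $\|E'\|<r$ that makes it zero. By Lemma 3.5(ii), both constants vanish at $F+tE'$ for some $t\in[0,1]$. This proves the claim.

Apply Lemma 3.6 to $F+E_0$ and take $E=E_0+E_n$ with $n$ large. The perturbation $E+\|\cdot\|^2e$ has size $\|E\|<r$ and destroys the error bound. This proves $\rho(F)\le\mu$ and (ii). □

Combining (i) with (3.2) gives (1.1). We next determine when the two numbers differ.

**Theorem 3.8.** *Let $K$ satisfy* (A).

(i) *If $\rho(F)>D(F)$ for some $F\in\mathcal F_0$, then $X$ is isomorphic to a subspace of $Y/Y_0$.*

(ii) *For such an $F$, one has $\mathcal R(F)\le D(F)$. Moreover, for each $r>D(F)$ there is a continuous quadratic polynomial $H$, not required to preserve $K$-convexity, with $\|H\|_0<r$ and $\operatorname{Er}(F+H)=0$.*

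(iii) *If $X$ is isomorphic to a subspace of $Y/Y_0$ and $Y_0$ is complemented in $Y$, then some bounded linear $F$ satisfies $D(F)=0<\rho(F)$.*

*In particular, if $K$ is dually compact and is not a subspace, then $\rho=D$ on $\mathcal F_0$ if and only if $\dim X>\dim Y/Y_0$.*

*Proof.* (i) By Theorem 3.7, $\beta(F)>\max\{\alpha(F),\sigma(F)\}$. Lemma 3.5(i) gives $\alpha(F)=0$, so $D(F)=\sigma(F)$. Choose $(h,y)\in T_F$ with $\|h\|=1$ and $\|y\|<\beta(F)$. Let $h^*$ norm $h$, and put $G:=F-h^*\otimes y$.

By Lemma 3.2, $\beta$ is positive on the segment from $F$ to $G$. So $\alpha(G)=0$ by Lemma 3.5(ii). Since $(h,0)\in T_G$, Lemma 3.4 applies to $G$. Thus $G$ has a Slater direction, and $A_G$ has closed range and kernel $\mathbb Rh$. By Lemma 3.3, $A_G$ is not onto.

Choose $v\in Y$ with $Qv\notin A_G(X)$. Then $A_G+h^*\otimes Qv$ is injective and has closed range $A_G(X)\oplus\mathbb RQv$. It is the required embedding.

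(ii) In the construction above, $\|y\|$ can be taken arbitrarily close to $D(F)$. Consider
$$G+t\,h^*\otimes v\quad(t>0)\qquad\text{and}\qquad G+\langle h^*,\cdot\rangle^2v.$$
Applying $Q$ shows that each of these functions has solution set $\{0\}$. Since $\sigma(G)=0$, their error bound moduli are at most $t\|v\|$ and $0$, respectively. Both assertions follow.

(iii) The hypotheses give a bounded linear $J:X\to Y$ with $\|QJx\|\ge\|x\|$. Fix a unit vector $h$ and a functional $h^*$ norming it. Put
$$Px:=x-\langle h^*,x\rangle h,\qquad Fx:=JPx-\langle h^*,x\rangle e.$$
Then $Fh=-e$, so $\sigma(F)=0$. The range of $A_F=QJP$ misses $QJh$, so $\alpha(F)=0$. Thus $D(F)=0$.

If $\beta(F)=0$, then by (3.2) there are unit vectors $x_n$ and $k_n\in\operatorname{rbd}K$ with $Fx_n+k_n\to0$. Applying $Q$ gives $Px_n\to0$. Along a subsequence, $x_n\to\pm h$, and hence $k_n\to\pm e$. Neither $e$ nor $-e$ lies in the closed set $\operatorname{rbd}K$. This contradiction shows that $\rho(F)=\beta(F)>0$.

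The last assertion follows because $Y_0$ has finite codimension when $K$ is dually compact. □

**Example 3.9.** Let $M$ be an irreducible stochastic $n\times n$ matrix, $n\ge2$. With Euclidean norms, take
$$K=\mathbb R^n_+\times\{0\}\subset\mathbb R^{2n},\qquad F(x)=(-x,\ x-M^\top x).$$
The solutions are the stationary measures of the Markov chain. By the Perron–Frobenius theorem, $\ker(I-M^\top)$ is spanned by a strictly positive vector. Hence $\alpha(F)=\sigma(F)=0$, while
$$\rho(F)^2=\min_{\|x\|=1}\big\{d(x,\operatorname{bd}\mathbb R^n_+)^2+\|x-M^\top x\|^2\big\}>0.$$

By Theorem 3.8(ii), $\mathcal R(F)=D(F)=0$, and arbitrarily small smooth perturbations destroy the error bound. Linear perturbations never destroy it, by Hoffman's theorem [9]. So the radius for $K$-convex perturbations lies strictly between the smooth radius $0$ and the linear radius $+\infty$.

We now turn to a reference point on the boundary of the domain. Let $X=\mathbb S^n$ carry the trace inner product, let $Y=\mathbb R^m$ be Euclidean with $m\ge1$, and let $K=\{0\}$. This cone is dually compact. For a linear map $A:\mathbb S^n\to\mathbb R^m$, define $F_A\in\mathcal F$ by
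$$F_A(x):=Ax\ \text{ if }x\succeq0,\qquad F_A(x):=\infty_Y\ \text{ otherwise}.$$

Every function $F_A+H\in\mathcal F$ is affine on $\mathbb S^n_+$, so it has the form $F_B$. The values of $H$ outside $\mathbb S^n_+$ may be taken to be zero. Therefore $\rho(F_A)$ is the distance from $A$ to $\mathcal B:=\{B\mid\operatorname{Er}(F_B)=0\}$ in the norm
$$\|E\|_+:=\max\{\|Ex\|\mid x\succeq0,\ \|x\|=1\}\le\|E\|.$$
Directly from the definitions,
$$\alpha(F_A)=\min_{\|y\|=1}d(A^*y,\mathbb S^n_+),\qquad\sigma(F_A)=\min_{x\succeq0,\ \|x\|=1}\|Ax\|.$$

Call $(x,y)$ a *critical pair* of $A$ if
$$0\ne x\succeq0,\qquad Ax=0,\qquad y\ne0,\qquad z:=A^*y\succeq0.$$
By Lemma 2.4(ii), $D(F_A)=0$ exactly when $A$ has a critical pair. For such a pair $\langle x,z\rangle=0$, so $x$ and $z$ have orthogonal ranges. Put $\ell:=\Delta(n)-m$, and call the pair *exceptional* if
$$\operatorname{rank}x+\operatorname{rank}z=n\quad\text{and}\quad\Delta(\operatorname{rank}z)=\ell.$$
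Blocks $w_{ij}$ of a matrix $w$ will refer to the splitting $\mathbb R^n=\operatorname{range}x\oplus\ker x$.

**Theorem 3.10.** *Let $m\ge1$ and $\ell=\Delta(n)-m\ge2$.*

(i) *The closure of $\mathcal B$ consists exactly of the operators that have a nonexceptional critical pair. Thus $\rho(F_A)$ is the $\|\cdot\|_+$-distance from $A$ to these operators.*

(ii) *If $\ell$ is not a triangular number, then $\rho(F_A)=D(F_A)$ for every $A$.*

(iii) *If $\ell$ is a triangular number, then $D(F_A)=0<\rho(F_A)$ for some surjective $A$.*

*Proof.* We prove (i) in three steps.

*Step 1: if $A$ has no nonexceptional critical pair, then $A\notin\operatorname{cl}\mathcal B$.*

Normalized critical pairs of operators converging to $A$ accumulate only at critical pairs of $A$. Rank is lower semicontinuous, and the two ranks in a critical pair sum to at most $n$. So the hypothesis holds for all operators near $A$, and it suffices to show that $\operatorname{Er}(F_A)>0$. If there is no critical pair, this follows from Theorem 1.1.

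Otherwise, let $(x,y)$ be an exceptional pair and put $s=\operatorname{rank}z$, so that $z_{22}\succ0$. The map
$$\Lambda:\mathbb S^n\to\mathbb R^m\times\mathbb S^s,\qquad\Lambda w=(Aw,w_{22}),$$
acts between spaces of equal dimension. The kernel of $\Lambda^*$ is isomorphic to the space of those $y'$ for which $A^*y'$ vanishes outside the $(2,2)$ block.

Suppose that this space contains some $y'\notin\mathbb Ry$. Let $t$ be the least real number with $A^*(ty-y')\succeq0$. This matrix has rank less than $s$, so $(x,ty-y')$ is a nonexceptional critical pair, a contradiction. Hence $\dim\ker\Lambda^*=1$ and $\ker\Lambda=\mathbb Rx$.

For $w\succeq0$, the identity $\langle z_{22},w_{22}\rangle=\langle y,Aw\rangle$ gives $\|w_{22}\|\le c_1\|Aw\|$. Since $\langle w,x\rangle\ge0$,
$$d(w,S(F_A))\le d(w,\mathbb R_+x)=d(w,\mathbb Rx)\le c_2\|\Lambda w\|\le c_3\|Aw\|,$$
with constants independent of $w$. Thus $\operatorname{Er}(F_A)>0$.

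*Step 2: $A\in\operatorname{cl}\mathcal B$ if it has a critical pair for which some integer $s\ge1$ satisfies*
$$\operatorname{rank}z\le s\le n-\operatorname{rank}x\quad\text{and}\quad\Delta(s)<\ell.\tag{3.5}$$

Normalize $\|y\|=1$. Let $\Pi$ be the orthogonal projector onto an $s$-dimensional subspace lying between $\operatorname{range}z$ and $\ker x$. For $\tau>0$, put $x'=x+\tau(I-\Pi)$, $z'=z+\tau\Pi$, and
$$A'w:=\langle z',w\rangle y+(I-yy^\top)A\Big(w-\frac{\langle x',w\rangle}{\|x'\|^2}x'\Big).$$
Then $A'x'=0$, $(A')^*y=z'$, and $A'\to A$ as $\tau\downarrow0$. We may therefore assume that $\operatorname{rank}x=n-s$ and $\operatorname{rank}z=s$.

The map $v\mapsto v_{22}$ sends $\ker A$ into the hyperplane $z_{22}^\perp$ of $\mathbb S^s$. Its kernel in $\ker A$ has dimension at least $\ell-\Delta(s)+1\ge2$. So there is a unit matrix $v\in\ker A$ with $v_{22}=0$ and $\langle v,x\rangle=0$.

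If $v_{12}=0$, choose $u\ne0$ with $u_{11}=0$ and $u_{22}=0$, and put $A_\tau:=A-\tau\langle v,\cdot\rangle Au$. Then
$$A_\tau x=0,\qquad A_\tau^*y=z,\qquad A_\tau(v+\tau u)=0.$$
After this further approximation, we may assume that $\ker A$ contains a matrix $v$ with $v_{22}=0$ and $v_{12}\ne0$.

By the Schur complement criterion, $w_t:=x+tv+ct^2\Pi\succeq0$ for a sufficiently large $c$ and all small $t>0$. We have $\|Aw_t\|=O(t^2)$. Every $w\in S(F_A)$ is orthogonal to $z$, so $w_{22}=0$ and hence $w_{12}=0$. Thus
$$d(w_t,S(F_A))\ge t\|v_{12}\|.$$
By positive homogeneity, a local error bound at $0$ would hold on the whole cone. Therefore $A\in\mathcal B$.

*Step 3: if $A$ has a nonexceptional critical pair $(x,y)$, then some critical pair satisfies* (3.5).

Suppose first that $A$ is not onto. Replace $y$ by a nonzero vector in $\ker A^*$. If $x$ is nonsingular, take $v\in\ker A\setminus\mathbb Rx$ and replace $x$ by $tx-v$, with the least $t$ that makes this matrix positive semidefinite. Then (3.5) holds with $s=1$, because $\ell\ge2$.

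Now suppose that $A$ is onto, so that $z\ne0$. Choose $r\ge1$ with $\Delta(r)<\ell\le\Delta(r+1)$, and put $k=n-\operatorname{rank}x$. If $\operatorname{rank}z\le r$, take $s=\operatorname{rank}z$. Otherwise $k\ge\operatorname{rank}z\ge r+1$, and we consider
$$\mathcal A:=\{u\in\mathbb S^k\mid\operatorname{tr}u=1,\ \langle u,v_{22}\rangle=0\ \ \forall v\in\ker A\}.$$
Since $\dim\ker A=\ell$ and $x_{22}=0$, its codimension is at most $\ell$. Its intersection with $\mathbb S^k_+$ is bounded and contains $z_{22}/\operatorname{tr}z$.

If $\ell=\Delta(r+1)$, then $k\ge r+2$, since otherwise $(x,y)$ would be exceptional. So Lemma 2.3 applies in all cases and gives $u\in\mathcal A\cap\mathbb S^k_+$ of rank at most $r$. The matrix $\operatorname{diag}(0,u)$ is orthogonal to $\ker A$, so it equals $A^*y'$ for some $y'\ne0$. The pair $(x,y')$ satisfies (3.5) with $s=\operatorname{rank}u$. This proves (i).

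(ii) No pair is exceptional, so $\operatorname{cl}\mathcal B=\{A\mid D(F_A)=0\}$. The sets $\{A\mid\alpha(F_A)>0\}$ and $\{A\mid\sigma(F_A)>0\}$ are open. They are also disjoint. Indeed, if $\sigma(F_A)>0$, separating $0$ from $\{Ax\mid x\succeq0,\ \operatorname{tr}x=1\}$ gives $y$ with $A^*y\succ0$.

Let $D(F_A)>0$. By Lemma 2.4, an operator $E$ of norm arbitrarily close to $D(F_A)$ moves $A$ out of whichever of the two sets contains it. The segment from $A$ to $A+E$ then meets the complement of their union, which is $\operatorname{cl}\mathcal B$. So $\rho(F_A)\le D(F_A)$. Theorem 1.1 gives the reverse inequality.

(iii) Write $\ell=\Delta(s)$, where $2\le s\le n-1$. Take a surjective $A$ with the $\ell$-dimensional kernel
$$L=\{\operatorname{diag}(tI_{n-s},u)\mid t\in\mathbb R,\ u\in\mathbb S^s,\ \operatorname{tr}u=0\}.$$
Then
$$L\cap\mathbb S^n_+=\mathbb R_+\operatorname{diag}(I_{n-s},0),\qquad L^\perp\cap\mathbb S^n_+=\mathbb R_+\operatorname{diag}(0,I_s).$$
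Critical pairs exist, and all of them are exceptional. By (i), $D(F_A)=0<\rho(F_A)$. □

**Remark 3.11.** If $K$ is a subspace of finite codimension, then $T_F=W_F$ for every $F\in\mathcal F_0$, and $A_F$ has finite rank. The error bound always holds, so $\rho(F)=\beta(F)=+\infty$. Thus (3.4) holds on $\mathcal F_0$ for every cone allowed in Theorem 1.1.

The assumption $0\in\operatorname{int}\operatorname{dom}F$ cannot be removed from this statement, since the function in Theorem 3.10(iii) has $\alpha=\beta=0<\rho$. We do not determine $\rho$ for general domains or for cones with empty relative interior.

**Remark 3.12.** Destroying an error bound by a perturbation with zero derivative is a known device; see [7] and [4, Example 1.2]. Under $K$-convexity, the term $\|x\|^2e$ serves this purpose in our construction only once a multiplier is positive on $e$. Producing such a multiplier in Lemma 3.6 is what requires a point of $\operatorname{rbd}T_F$, and this accounts for the difference between $\beta$ and $\sigma$. Theorem 3.7(iii) is in the spirit of [13], where uniform bounds are sought over those perturbed linear systems that remain solvable.

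**Remark 3.13.** The block pattern $v_{22}=0$, $v_{12}\ne0$ in Step 2 comes from Pataki's description of nonclosed linear images of the semidefinite cone [14]. Jiang and Sturmfels [11, Theorem 2] computed the Zariski closure of the corresponding set of subspaces. They observed that the Chow hypersurface at the lower end of the Pataki range does not contribute to it. That is the algebraic counterpart of Theorem 3.10(iii). The radius depends on the Euclidean closure of $\mathcal B$, which Theorem 3.10(i) identifies with the help of Barvinok's rank theorem. A similar dimension count on a trace-one section occurs in [20].
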